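\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Avg}{\operatorname{Avg}_T}

\title{\large \bf Finite-time analysis of Multi-timescale Smoothed Functional Algorithms without Tracking Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite-time stationarity bound of Kartikey and Bhatnagar for the Newton and gradient smoothed functional algorithms. The proof applies the smoothness inequality once, at a look-ahead point, completes a square and telescopes. It uses no error recursion for the Hessian estimator or the gradient estimator, and it improves the best rate from $T^{-2/5+\epsilon}$ to $T^{-1/2+\epsilon}$. The original calculation leaves out the projection and the bias of the estimator, and its conclusion is false if read literally. We keep these two effects as an explicit remainder, which is zero in the setting of that calculation, and we give counterexamples to the statement without it. Markov sampling along a single trajectory and active constraints are treated as corollaries.
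\end{abstract}

\section{INTRODUCTION}

Smoothed functional algorithms are stochastic approximation (SA) schemes that minimize a long-run average cost $J$ using only simulated costs at randomly perturbed parameters. The Newton scheme NSF1 \cite{B07} updates a Hessian average $H(m)$, a gradient average $Z(m)$ and a parameter $\theta(m)$, with respective step-size exponents $0<\nu<\alpha<\sigma<1$. The gradient scheme GSF1 omits the Hessian.

The main theorem of Kartikey and Bhatnagar \cite[Theorem 2]{KB} asserts that NSF1 satisfies
\begin{equation}\label{eq:KB}
\min_{0\le m\le T}\E\|\nabla J(\theta(m))\|^2
=\Oh\big(T^{\sigma-1}+T^{-\nu}+T^{-2(\sigma-\alpha)}\big).
\end{equation}
Their Theorem 4 asserts the same for GSF1 with $\alpha$ in place of $\nu$. The argument has three stages: a five-term decomposition of the Hessian error, another of the gradient error, and a four-term decomposition of the descent of $J$. Each stage ends by solving a quadratic inequality. We replace all three by a single expansion of
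\[
J(\theta-wZ)+\frac w2\|Z\|^2
\]
for a small constant $w$.

One qualification is unavoidable: \emph{under the assumptions listed in \cite{KB} alone, \eqref{eq:KB} is false} (Section~\ref{sec:examples}). The calculation there takes two further things for granted. First, it uses the parameter update without its projection \cite[Appendix A.7]{KB}. Second, it bounds a sum of $t$ noise cross terms by $\Oh(\sqrt{F(t)})$, where $F(t)$ is the accumulated squared error \cite[Appendices A.5, A.8]{KB}. This is justified for a conditionally unbiased estimator, but Cauchy--Schwarz alone gives only $\Oh(\sqrt{tF(t)})$. We take neither for granted, and prove
\begin{equation}\label{eq:ours}
\min_{0\le m\le T}\E\|\nabla J(\theta(m))\|^2
=\Oh\big(T^{\sigma-1}+T^{-\alpha}+\delta_T\big),
\end{equation}
where $\delta_T$ is the mean square of the projection correction and the bias.

The contributions are the following.
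\begin{itemize}
\item We prove \eqref{eq:ours} in about a page, from first principles. In the setting of the calculation in \cite{KB} we have $\delta_T=0$, and \eqref{eq:KB} follows for every admissible choice of exponents.
\item The term $T^{-2(\sigma-\alpha)}$ disappears, as does all dependence on the Hessian time-scale.
\item We extend the bound to Markov noise along one trajectory and, for scalar or suitable diagonal preconditioners, to active constraints.
\item We show by example that the projection and the bias cannot be ignored.
\end{itemize}

\section{Related Work}

NSF1 and its asymptotic analysis are due to Bhatnagar \cite{B07}. We know of no finite-time analysis of it other than \cite{KB}. Our model for a simple proof is the standard analysis of nonconvex stochastic gradient descent \cite{GL}, which consists of one smoothness inequality and a telescoping sum.

The closest general result is the analysis of Adam-type methods by Guo, Xu, Yin, Jin and Yang \cite{Guo}. For unbiased gradients and coordinatewise scaling, they show that two-sided bounds on the scaling suffice for a rate of $T^{-1/2}$, up to logarithms. The insight that the preconditioner need not converge is theirs, and their method could be adapted to NSF1. It couples a descent lemma \cite[Lemma 5]{Guo} with a recursion for the mean-squared tracking error \cite[Lemma 4]{Guo}, taken from \cite{WFL}. The proof below needs no such recursion. An earlier single time-scale analysis of gradient averaging is \cite{GRW}. Weighting the fast variable by the ratio of the step-sizes is a familiar device in two time-scale SA \cite{Doan}.

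The look-ahead point comes from the analysis of momentum methods \cite{GFJ,YLL}, and related Lyapunov functions appear in \cite{MJ,Defazio}. There the shift is tuned so that the momentum cancels and the shifted point takes a plain gradient step. With a varying preconditioner this cancellation fails, and one pays for the variation \cite{CLSH}. We instead take the shift large enough to dominate every admissible preconditioner, and the term $\frac w2\|Z\|^2$ turns what is left into a square.

The Poisson equation is the standard tool for Markov noise; see \cite{KMMW} for finite-time bounds with a biased mean field. The device in Appendix A.1 of shifting the gradient average by a Poisson corrector is used by Roy, Balasubramanian and Ghadimi \cite{RBG}.

\section{NSF1 and GSF1 Algorithms}

\subsection{Problem Setup}

For $\theta\in\R^d$, let $P_\theta$ be a transition matrix on a finite set $S$ and let $h_\theta=h(\theta,\cdot)$ be a cost vector, both measurable in $\theta$. When $P_\theta$ is irreducible, with stationary distribution $\pi_\theta$, the average cost is $J(\theta)=\pi_\theta^\top h_\theta$. Let $\Gamma$ be the Euclidean projection onto a compact convex set $C\subset\R^d$.

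\subsection{The Three Recursions}

Fix $\beta>0$ and deterministic initial values, with $\theta(0)\in C$ and $H(0)$ symmetric. At iteration $m$, draw $\eta(m)\sim N(0,I)$ independently of the past, generate a state $X(m)$ using the parameter $\theta(m)+\beta\eta(m)$, and observe $\hat h(m)=h(\theta(m)+\beta\eta(m),X(m))$. With
\[
\hat g(m)=\frac{\eta(m)}{\beta}\,\hat h(m),\qquad
\hat H(m)=\frac{\eta(m)\eta(m)^\top-I}{\beta^2}\,\hat h(m),
\]
the updates of NSF1 are
\begin{align*}
H(m+1)&=H(m)+b(m)\big(\hat H(m)-H(m)\big),\\
Z(m+1)&=Z(m)+c(m)\big(\hat g(m)-Z(m)\big),\\
\theta(m+1)&=\Gamma\big(\theta(m)-a(m)M(m)Z(m)\big).
\end{align*}
Here $M(m)$ is the inverse of a positive definite modification of $H(m)$. We write $\F_m$ for the history just before $\eta(m)$ is drawn.

\subsection{The GSF1 Algorithm}

GSF1 drops the recursion for $H(m)$ and takes $M(m)=I$.

\section{Assumptions}

We work under the four assumptions of \cite{KB}, in the following form.

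\begin{assumption}\label{a1}
For every $\theta\in C$, the matrix $P_\theta$ is irreducible and aperiodic.
\end{assumption}

\begin{assumption}\label{a2}
The maps $\theta\mapsto P_\theta$ and $\theta\mapsto h_\theta$ are $C^3$ on $C$, that is, on a neighborhood of $C$. Moreover, $\sup_m\E\|\hat g(m)\|^2<\infty$.
\end{assumption}

The moment bound is \cite[Remark 1]{KB}. We list it as an assumption because it involves $h$ outside $C$. It holds whenever $h$ grows at most polynomially in $\theta$.

\begin{lemma}\label{lem:reg}
If $P$ is an irreducible transition matrix with stationary distribution $\pi$, then $A(P)=I-P+\one\one^\top$ is invertible and $\pi^\top A(P)=\one^\top$. Under Assumptions \ref{a1}--\ref{a2}, $J$ agrees near $C$ with a compactly supported $C^3$ function on $\R^d$.
\end{lemma}

\begin{proof}
The identity is immediate. If $A(P)x=0$, it gives $\one^\top x=0$, hence $Px=x$. By irreducibility $x$ is constant, so $x=0$. Irreducibility persists near $C$ by continuity, so $J(\theta)=\one^\top A(P_\theta)^{-1}h_\theta$ is $C^3$ there. Multiply by a smooth cutoff that equals $1$ near $C$.
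\end{proof}

\begin{assumption}\label{a3}
$a(m)=(1+m)^{-\sigma}$, $c(m)=(1+m)^{-\alpha}$ and $b(m)=(1+m)^{-\nu}$, where $0<\nu<\alpha<\sigma<1$.
\end{assumption}

\begin{assumption}\label{a4}
The matrices $M(m)$ are symmetric, and there are constants $0<\mu\le\Lambda$ such that $\mu I\preceq M(m)\preceq\Lambda I$ for all $m$.
\end{assumption}

This is condition (A4) of \cite[Appendix A.1]{KB}, where $M(m)=(H(m)+\lambda I)^{-1}$. The formula for $M(m)$ plays no role below. One can enforce the assumption by clipping the eigenvalues of $H(m)$ to $[1/\Lambda,1/\mu]$ before inverting.

\section{Finite-time analysis of NSF1 and GSF1}

\subsection{Finite-time analysis of NSF1}

Let $f:\R^d\to\R$ be bounded, with a bounded, $L$-Lipschitz gradient. The main case is the extension of $J$ from Lemma~\ref{lem:reg}. Define the \emph{projection correction} $p(m)$ and the \emph{bias} $r(m)$ by writing the algorithm as
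\begin{equation}\label{eq:system}
\begin{aligned}
\theta(m+1)&=\theta(m)-a(m)\big(M(m)Z(m)+p(m)\big),\\
Z(m+1)&=Z(m)+c(m)\big(\hat g(m)-Z(m)\big),\\
\E[\hat g(m)\mid\F_m]&=\nabla f(\theta(m))+r(m).
\end{aligned}
\end{equation}
Thus $p(m)=0$ whenever the projection is inactive. Let $\Avg$ denote the average over the integers $m\in[T/2,T]$, and put
\[
\delta_T=\Avg\,\E\big[\|p(m)\|^2+\|r(m)\|^2\big].
\]
Let $G^2$ bound $\E\|Z(0)\|^2$ and every $\E\|\hat g(m)\|^2$. By convexity, $\E\|Z(m)\|^2\le G^2$ for all $m$. Implied constants in this subsection depend only on $f,G,\mu,\Lambda,\sigma,\alpha$.

\paragraph{Step 1: The look-ahead point}
Fix $T$, and set $n=\lceil T/2\rceil$ and $w=\Lambda a(n)/c(n)$. We consider $n\le m\le T$, suppress the argument $m$, and write $\Delta$ for the increment from $m$ to $m+1$. Since $1\le(1+m)/(1+n)\le2$,
\begin{equation}\label{eq:w}
\Lambda a\le wc\le2\Lambda a .
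\end{equation}
Define
\[
V=f(\theta-wZ)+\frac w2\|Z\|^2,\qquad u=\nabla f(\theta-wZ),\qquad s=r+\nabla f(\theta)-u .
\]
Then $\|\nabla f(\theta)-u\|\le Lw\|Z\|$ and $\E[\Delta Z\mid\F_m]=c\,(u-Z+s)$.

\paragraph{Step 2: The smoothness inequality}
Applying $L$-smoothness to the first term of $V$ and expanding the second gives
\[
\Delta V\le\langle u,\Delta\theta\rangle-w\langle u-Z,\Delta Z\rangle+R,
\qquad R=\frac L2\|\Delta\theta-w\Delta Z\|^2+\frac w2\|\Delta Z\|^2 .
\]
We have $\E\|\Delta\theta\|^2=\Oh(a^2+a^2\E\|p\|^2)$ and $\E\|\Delta Z\|^2=\Oh(c^2)$. So \eqref{eq:w} and $a\le c\le1$ give $\E R=\Oh(ac+a\,\E\|p\|^2)$. As $u-Z$ is $\F_m$-measurable, the middle term has conditional mean
\[
-wc\,\langle u-Z,\,u-Z+s\rangle\le-\frac{wc}2\|u-Z\|^2+\frac{wc}2\|s\|^2 .
\]
Using \eqref{eq:w} again,
\begin{equation}\label{eq:drift}
\E\,\Delta V\le\E\Big[\langle u,\Delta\theta\rangle-\frac{\Lambda a}2\|u-Z\|^2+\Lambda a\|s\|^2+R\Big].
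\end{equation}

\paragraph{Step 3: Completing the square}
For any $x,y\in\R^d$ we have $\Lambda\|x-y\|^2\ge\langle x-y,M(x-y)\rangle$, and therefore
\begin{equation}\label{eq:square}
2\langle x,My\rangle+\Lambda\|x-y\|^2\ge\langle x,Mx\rangle+\langle y,My\rangle\ge\mu\big(\|x\|^2+\|y\|^2\big).
\end{equation}
Substitute $\Delta\theta=-a(MZ+p)$ in \eqref{eq:drift} and take $(x,y)=(u,Z)$:
\[
\E\,\Delta V\le a\,\E\Big[-\frac\mu2\big(\|u\|^2+\|Z\|^2\big)+\|u\|\,\|p\|+\Lambda\|s\|^2\Big]+\E R .
\]
Since $w\to0$ as $T\to\infty$, we may assume $8\Lambda L^2w^2\le\mu$. The finitely many other values of $T$ affect only the constant, because $\nabla f$ is bounded. Then
\[
\|u\|\,\|p\|\le\frac\mu4\|u\|^2+\frac1\mu\|p\|^2,\qquad
\Lambda\|s\|^2\le\frac\mu4\|Z\|^2+2\Lambda\|r\|^2,
\]
and $\|\nabla f(\theta)\|^2\le2(\|u\|^2+\|Z\|^2)$. Hence
\[
\frac{\mu a}8\,\E\|\nabla f(\theta)\|^2\le-\E\,\Delta V+a\,\Oh\big(c+\E\|p\|^2+\E\|r\|^2\big).
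\]

\paragraph{Step 4: Summation}
Sum over $n\le m\le T$. The first term on the right telescopes to at most $\sup f-\inf f+\Lambda G^2/2$, since $w\le\Lambda$. There are at least $T/2$ indices, and on them $a$ and $c$ lie within a factor $2$ of $T^{-\sigma}$ and $T^{-\alpha}$. Dividing by $T^{-\sigma}$ times the number of indices completes the proof of the following theorem.

\begin{theorem}[Finite-Time Bound for Any Bounded Preconditioner]\label{thm:general}
Let $f$ be bounded, with a bounded Lipschitz gradient. Consider any processes satisfying \eqref{eq:system} and Assumptions \ref{a3}--\ref{a4}, where $\theta(m)$ and $Z(m)$ are $\F_m$-measurable, and $Z(0)$ and the $\hat g(m)$ have uniformly bounded second moments. Then, for all $T\ge1$,
\begin{equation}\label{eq:general}
\Avg\,\E\|\nabla f(\theta(m))\|^2=\Oh\big(T^{\sigma-1}+T^{-\alpha}+\delta_T\big).
\end{equation}
\end{theorem}

Now take $f$ from Lemma~\ref{lem:reg}. The iterates lie in $C$, where $\nabla f=\nabla J$, and a minimum is at most an average. Since $T^{-\alpha}\le T^{-\nu}$, we obtain the main result.

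\begin{theorem}[Finite-Time Convergence to First-Order Stationary Points]\label{thm:main}
Under Assumptions \ref{a1}--\ref{a4}, NSF1 satisfies, for all $T\ge1$,
\[
\min_{0\le m\le T}\E\|\nabla J(\theta(m))\|^2=\Oh\big(T^{\sigma-1}+T^{-\alpha}+\delta_T\big).
\]
In particular, \eqref{eq:KB} holds if the projection is inactive and $\hat g(m)$ is conditionally unbiased, and more generally whenever $\delta_T$ is at most of the order of its right-hand side.
\end{theorem}

\paragraph{Interpretation}
\begin{itemize}
\item When $\delta_T=0$, the choice $\sigma=1/2$, $\alpha=1/2-\epsilon$ gives $\Oh(T^{-1/2+\epsilon})$. The best that \eqref{eq:KB} yields is $\Oh(T^{-2/5+\epsilon})$.
\item The Hessian estimate enters only through $\mu$ and $\Lambda$. It may be biased, and it need not converge.
\item For fixed $\beta$, the natural target is the smoothed cost $J_\beta(\theta)=\E J(\theta+\beta\eta)$. Suppose that $h$ is bounded, every $P_\theta$ is irreducible, and $X(m)$ is drawn from the stationary distribution at the perturbed parameter. Differentiating the Gaussian density shows that $J_\beta$ has bounded derivatives and that $\nabla J_\beta(\theta)=\E[\eta J(\theta+\beta\eta)]/\beta$. So $r(m)=0$ for $f=J_\beta$, and the algorithm without $\Gamma$ has $\delta_T=0$ exactly.
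\end{itemize}

\begin{remark}
The pseudocode of \cite{KB} differs from its text by using $M(m+1)Z(m+1)$ in the parameter update. Theorem~\ref{thm:general} covers this version too, since it does not require the matrix or $p(m)$ to be $\F_m$-measurable. One adds to $p(m)$ the term $M(m+1)\Delta Z$, whose second moment is $\Oh(c^2)$. The pseudocode also interchanges the exponents of $b$ and $c$. This replaces $T^{-\alpha}$ by $T^{-\nu}$, which still suffices for \eqref{eq:KB}.
\end{remark}

\subsection{Finite-time analysis of GSF1}

For GSF1, Assumption~\ref{a4} holds with $\mu=\Lambda=1$, so the same proof applies.

\begin{theorem}[Finite-Time Convergence of GSF1]
Under Assumptions \ref{a1}--\ref{a3}, GSF1 satisfies \eqref{eq:ours} for all $T\ge1$.
\end{theorem}

\subsection{Markov Sampling and Active Constraints}

The next two results sharpen the remainder. They are not needed for Theorem~\ref{thm:main}, and their proofs are in the appendix.

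Along a single trajectory, $r(m)$ fluctuates with the state of the chain, but only its stationary mean matters. Put
\[
\bar P_\theta=\E P_{\theta+\beta\eta},\qquad
q_\theta(x)=\frac1\beta\,\E\big[\eta\,(P_{\theta+\beta\eta}h_{\theta+\beta\eta})(x)\big],
\]
and let $\bar g(\theta)$ be the mean of $q_\theta$ under the stationary distribution of $\bar P_\theta$.

\begin{corollary}[Single Trajectory]\label{cor:markov}
Let Assumptions \ref{a1}--\ref{a4} hold, let $h$ be bounded, and let $X(m)$ be obtained from $X(m-1)$ by one transition of $P_{\theta(m)+\beta\eta(m)}$. Then, for every $f$ as in Theorem~\ref{thm:general}, the bound \eqref{eq:general} holds with $r(m)$ replaced by $\bar g(\theta(m))-\nabla f(\theta(m))$ in $\delta_T$. The constant may also depend on $P,h,\beta,C$. If $P_\theta$ does not depend on $\theta$, then $\bar g=\nabla J_\beta$, and the algorithm without $\Gamma$ satisfies
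\[
\min_{0\le m\le T}\E\|\nabla J_\beta(\theta(m))\|^2=\Oh\big(T^{\sigma-1}+T^{-\alpha}\big).
\]
\end{corollary}

At a constrained stationary point, the gradient is cancelled by a vector in the normal cone $N_C(\theta)=\{v:\langle v,x-\theta\rangle\le0\text{ for all }x\in C\}$. With this notion of stationarity, the projection can drop out of the remainder.

\begin{corollary}[Active Constraints]\label{cor:kkt}
Let Assumptions \ref{a1}--\ref{a4} hold and let $f$ be as in Theorem~\ref{thm:general}. Suppose that each $M(m)$ is a multiple of $I$, or that $C$ is a box and each $M(m)$ is diagonal. Then $v(m)=M(m)^{-1}p(m)$ lies in $N_C(\theta(m+1))$, and
\begin{align*}
&\Avg\,\E\|\nabla f(\theta(m))+v(m)\|^2\\
&\qquad=\Oh\big(T^{\sigma-1}+T^{-\alpha}+T^{-2(\sigma-\alpha)}+\Avg\,\E\|r(m)\|^2\big).
\end{align*}
\end{corollary}

\section{Counterexamples}\label{sec:examples}

The following examples, all with $d=1$, show why a remainder is needed. All three apply to GSF1. The first also applies to NSF1 with $M(m)=(H(m)+\lambda I)^{-1}$, and the other two to NSF1 with clipped eigenvalues.

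\begin{example}[Projection]
Take one state, $C=[0,1]$, and a smooth compactly supported $h$ with $h(\theta)=\theta$ near $C$. Then $\hat h(m)=0$ once $|\eta(m)|$ exceeds a fixed constant, so $\hat H(m)$ and $H(m)$ are uniformly bounded. Thus all the assumptions of \cite{KB} hold for large $\lambda$. But $J'=1$ on $C$, so the left-hand side of \eqref{eq:KB} equals $1$ for every $T$.
\end{example}

\begin{example}[Smoothing]
Take one state, no projection, and $h(\theta)=\sin\theta+\frac12\sin2\theta$. Then
\[
J'(\theta)=\cos\theta+\cos2\theta,\qquad
J_\beta'(\theta)=e^{-\beta^2/2}\cos\theta+e^{-2\beta^2}\cos2\theta .
\]
A common zero would force $\cos\theta=\cos2\theta=0$, which is impossible. By periodicity, $(J')^2+(J_\beta')^2\ge\kappa$ for some $\kappa>0$. Theorem~\ref{thm:general} with $f=J_\beta$ gives $\Avg\,\E J_\beta'(\theta(m))^2\to0$, so $\liminf_T\Avg\,\E J'(\theta(m))^2\ge\kappa$. The time-averaged bound from which \cite{KB} deduces \eqref{eq:KB} therefore fails for every $\beta>0$.
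\end{example}

\begin{example}[Parameter-Dependent Transitions]
Let $S=\{0,1\}^2$. From $(y,y')$ the chain moves to $(Y,y)$, where $Y=1$ with probability $(2+\sin\theta)/4$. Let $h(\theta,(y,y'))=\gamma y'$ with $\gamma>0$, so that $J(\theta)=\gamma(2+\sin\theta)/4$. Take $C=[-\pi,\pi]$, or no projection at all. Start from $\theta(0)=Z(0)=0$, make one transition per iteration, and choose exponents with $\sigma+\alpha/2>1$.

The cost $\hat h(m)$ is determined by $X(m-1)$. Hence $\E[\hat g(m)\mid\F_m]=0$ for every $\beta$, and
\[
\E Z(m+1)^2\le(1-c(m))^2\,\E Z(m)^2+c(m)^2\gamma^2/\beta^2 .
\]
The inequality $(m+1)^\alpha\le m^\alpha+1$ says that $(1-c(m))m^{-\alpha}\le c(m)$. By induction, $\E Z(m)^2\le m^{-\alpha}\gamma^2/\beta^2$ for $m\ge1$. Consequently, for small $\gamma$ and all $m$,
\[
\E|\theta(m)|\le\frac{\Lambda\gamma}{\beta}\sum_{k\ge1}k^{-\sigma-\alpha/2}\le\frac12 .
\]
Then $\E\cos\theta(m)\ge1/2$, and $\E J'(\theta(m))^2\ge\gamma^2/64$ for all $m$. So \eqref{eq:KB} fails, although $J$ has its minimum in the interior of $C$.
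\end{example}

\section{CONCLUSIONS}

The finite-time stationarity bounds for NSF1 and GSF1 follow from one smoothness inequality at a look-ahead point, without any analysis of how well the fast recursions track their targets. In the unprojected, unbiased setting of the original calculation, this recovers the bounds of \cite{KB} with a better rate. Outside that setting a remainder is necessary, and the same argument supplies it.

\appendix
\section{Appendix: Proofs of the Supplementary Results}

Throughout, $\|\Delta\theta\|\le\Lambda a\|Z\|$, because $\Gamma$ is nonexpansive and fixes $\theta(m)$.

\subsection*{A.1 Proof of Corollary \ref{cor:markov}}

The functions $\bar P_\theta$ and $q_\theta$ are convolutions of bounded functions with the Gaussian density or its gradient. So they are smooth and bounded, with bounded derivatives. For $\theta\in C$, every positive entry of $P_\theta$ stays positive nearby, so $\bar P_\theta$ is irreducible. By Lemma~\ref{lem:reg} and compactness, $\psi_\theta=A(\bar P_\theta)^{-1}q_\theta$ is bounded and Lipschitz on $C$. The lemma also gives $\sum_x\psi_\theta(x)=\bar g(\theta)$, whence
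\begin{equation}\label{eq:poisson}
q_\theta(x)+(\bar P_\theta\psi_\theta)(x)-\psi_\theta(x)=\bar g(\theta),\qquad x\in S.
\end{equation}
Put $U(m)=\psi_{\theta(m)}(X(m-1))$, which is bounded and $\F_m$-measurable, and define
\begin{gather*}
\tilde Z(m)=Z(m)+c(m)U(m),\qquad \tilde p(m)=p(m)-c(m)M(m)U(m),\\
\tilde g(m)=\hat g(m)+\frac{c(m+1)}{c(m)}\,U(m+1)-(1-c(m))\,U(m).
\end{gather*}
Substitution shows that the first two lines of \eqref{eq:system} hold with $\tilde Z,\tilde p,\tilde g$ in place of $Z,p,\hat g$. The second moments of $\tilde g(m)$ are uniformly bounded.

Write $\theta=\theta(m)$ and $x=X(m-1)$. Then
\[
\E[\hat g(m)\mid\F_m]=q_\theta(x),\qquad
\E[U(m+1)\mid\F_m]=(\bar P_\theta\psi_\theta)(x)+\Oh(a\|Z\|).
\]
Also $0\le1-c(m+1)/c(m)\le1/(m+2)\le c(m)$. By \eqref{eq:poisson},
\[
\E[\tilde g(m)\mid\F_m]=\bar g(\theta)+\Oh(c+a\|Z\|).
\]
Apply Theorem~\ref{thm:general} to the new processes. The last error term and $\tilde p-p$ have second moments $\Oh(c^2)$, which are absorbed in $T^{-\alpha}$. This proves the first claim.

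If $P_\theta=P$ is constant, then $\pi^\top P=\pi^\top$ gives $\bar g(\theta)=\E[\eta J(\theta+\beta\eta)]/\beta=\nabla J_\beta(\theta)$. In this case $\psi_\theta=A(P)^{-1}q_\theta$ is bounded and Lipschitz on all of $\R^d$. The argument therefore applies without $\Gamma$, with $f=J_\beta$ and $p=0$. \qed

\subsection*{A.2 Proof of Corollary \ref{cor:kkt}}

With $x=\theta-aMZ$ we have $ap=x-\Gamma(x)$. Hence $p\in N_C(\theta(m+1))$ and $\|p\|\le\Lambda\|Z\|$. In both stated cases $M^{-1}$ maps this cone into itself, so $v$ belongs to it and $\langle v,\Delta\theta\rangle\ge0$. Therefore
\[
\langle u,\Delta\theta\rangle\le\langle u+v,\Delta\theta\rangle=-a\langle u+v,M(Z+v)\rangle .
\]
Insert this in \eqref{eq:drift} and apply \eqref{eq:square} to the pair $(u+v,Z+v)$, whose difference is still $u-Z$. Since $\E\|\Delta\theta\|^2=\Oh(a^2)$, we have $\E R=\Oh(ac)$. Since $\E\|\nabla f(\theta)-u\|^2\le L^2w^2G^2$, we obtain
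\[
\frac{\mu a}4\,\E\|\nabla f(\theta)+v\|^2\le-\E\,\Delta V+a\,\Oh\big(c+w^2+\E\|r\|^2\big).
\]
Sum as in Step 4, using $w=\Oh(T^{-(\sigma-\alpha)})$. \qed

\subsection*{A.3 The Tracking Bounds}

We have not used the estimation error bounds \cite[Theorems 1 and 3]{KB}. For completeness, we derive their summed form, for conditionally unbiased estimators, by the standard recursion of \cite{WFL}. Suppose that $\hat H(m)$ has uniformly bounded second moments and conditional mean $H^*(m)=\nabla^2J(\theta(m))$. Let $D(m)=H(m)-H^*(m)$. Since $\theta(m+1)$ is $\F_m$-measurable, $D(m+1)$ has conditional mean $(1-b)D(m)+b\,(-\Delta H^*/b)$ and expected conditional variance $\Oh(b^2)$. By Lemma~\ref{lem:reg}, $\E\|\Delta H^*\|_F^2=\Oh(a^2)$. Convexity then gives
\[
\E\|D(m+1)\|_F^2\le(1-b)\,\E\|D(m)\|_F^2+\Oh(a^2/b+b^2).
\]
Divide by $b$ and sum by parts, using $\sup_m\E\|D(m)\|_F^2<\infty$:
\[
\sum_{m=0}^t\E\|D(m)\|_F^2=\Oh\big(t^\nu+t^{1-\nu}+t^{1-2(\sigma-\nu)}\big).
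\]
If $2(\sigma-\nu)\ge1$, the sum of $a^2/b^2$ is at most logarithmic and is absorbed in $t^\nu$. The same computation applies to $Z(m)-\nabla J(\theta(m))$, with $\alpha$ in place of $\nu$.

\end{document}
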